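# Tight Ratios for Streaming Log-Determinant Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Streaming summarization algorithms are usually analyzed for general submodular functions and then tested on the log-determinant $\log\det(I+a\Sigma_S)$ of a kernel matrix. For general functions and arbitrary arrival order, small memory limits the approximation ratio to $1/2$. We show that the log-determinant has a different limit. Its optimal one-pass ratio decreases from $\rho_0=0.68\ldots$ as $a\to0$ to $\rho_\infty=0.61\ldots$ as $a\to\infty$, and one differential equation determines both constants exactly. Our algorithm is deterministic and, for fixed $a$ and accuracy, stores $O(K\log K)$ items to select $K$. The matching impossibility results hold for the RBF kernel and for randomized algorithms that store exponentially many items. For the common choice $a=1$ we obtain the ratio $0.65-\varepsilon$ on every stream, which exceeds $1-1/e$.

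## 1 Introduction

A data summary is a small set of items that represents a long stream. Let $k$ be a positive semidefinite kernel with $k(e,e)\le1$, let $\Sigma_S$ be the kernel matrix of a set $S$, and fix $a>0$. We study the monotone submodular function

$$f(S)=\log\det(I+a\Sigma_S),\qquad OPT=\max_{|S|\le K}f(S).$$

We drop the customary factor $1/2$, which does not affect ratios.

Items arrive once, in arbitrary order. An algorithm with memory $M$ holds at most $M$ items between arrivals, can evaluate the kernel on the items it holds, and can output only items it still holds. Let $\rho(a)$ be the supremum of the ratios $\mathbb E f(S)/OPT$ that can be guaranteed, for all $K$ and all such kernels, with memory polynomial in $K$. Kernels can be scaled down, so $\rho(a)$ is non-increasing.

Buschjäger et al. (2020) proposed ThreeSieves on the grounds that the instances behind the $1/2$ barrier are pathological, and they excluded those instances by assuming an iid stream. All of their experiments use the function $f$, with the RBF kernel and $a=1$. In those experiments several algorithms stay close to Greedy even under concept drift. This suggests asking how much of the worst case the *objective* removes by itself: what is $\rho(a)$?

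**Table 1.** One-pass guarantees that apply to $f$.

| Algorithm | Order | Ratio | Stored items |
|---|---|---|---|
| SieveStreaming | arbitrary | $1/2-\varepsilon$ | $O(K\log K/\varepsilon)$ |
| SieveStreaming++ | arbitrary | $1/2-\varepsilon$ | $O(K/\varepsilon)$ |
| ThreeSieves (as stated) | iid | $(1-\varepsilon)(1-1/e)$ with prob. $(1-\alpha)^K$ | $O(K)$ |
| Liu et al. (2021) | random | $1-1/e-\varepsilon$ | $O(K/\varepsilon)$ |
| This paper, any $a$ | arbitrary | $\rho_\infty-\varepsilon$ (tight as $a\to\infty$) | $O(K\varepsilon^{-3}\log\frac{(1+a)K}{\varepsilon})$ |
| This paper, $a\le1$ | arbitrary | $0.65-\varepsilon$ | same |
| This paper, $a\to0$ | arbitrary | $\rho_0-\varepsilon$ (tight) | same |

We make three contributions.

- The SpectralSieves algorithm attains the ratios in Table 1 for every $K$. To our knowledge, no constant above $1/2$ was known for this problem.
- We construct RBF streams on which memory $e^{\Omega(K)}$ is needed to beat $\rho_\infty+\varepsilon$ for large $a$, or $\rho_0+\varepsilon$ for any fixed $a$.
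- We characterize both constants and prove $0.61<\rho_\infty<0.62$ and $0.68<\rho_0<0.69$. In particular, $0.65\le\rho(1)<0.69$.

Section 2 reviews earlier work and Section 3 develops the algorithm. Section 4 evaluates it against worst-case streams, and Section 5 concludes. Two lemmas are proved in the appendix.

## 2 Related Work

Greedy achieves $1-1/e$ offline for monotone submodular functions (Nemhauser et al., 1978). In one pass, SieveStreaming (Badanidiyuru et al., 2014) and SieveStreaming++ (Kazemi et al., 2019) achieve $1/2-\varepsilon$. We reuse their geometric grid of thresholds. Feldman et al. (2020) prove that $1/2$ is optimal in general, by hiding optimal items among many similar ones. Our hard streams combine this device with nested subspaces, in the spirit of the triangular instance of Karp et al. (1990). In random order, $1-1/e$ can be approached (Agrawal et al., 2019; Liu et al., 2021), for large $K$ even with irrevocable decisions (Abdi et al., 2026).

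Coresets and streaming algorithms for the determinant itself lose factors of order $K^{\Omega(K)}$ (Indyk et al., 2020; Woodruff and Yasuda, 2022). This gives no guarantee here, since $OPT\le K\log(1+a)$.

The closest algorithmic work is by Eghbali et al. (2018), who study online budgeted maximization of trace functions, including $\log\det(I+X)$. They replace the objective by a surrogate with an order-reversing gradient, and search for the surrogate numerically using Löwner's theorem. Our acceptance rule is a discretized, fixed-price version of their simultaneous update. Matching an algorithm and a hard instance through one differential equation goes back to Devanur and Jain (2012). We prove that the solution of our equation is operator monotone, so that nothing is lost in passing from scalars to matrices. We also account exactly for the cost of outputting whole items.

Our final selection uses the regularized determinantal point process of Dereziński et al. (2019). It combines a generating-function relaxation, as in Anari and Oveis Gharan (2017), with two-coordinate rounding, as in Ageev and Sviridenko (2004).

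## 3 The SpectralSieves Algorithm

Represent items by vectors with $v_e^\top v_{e'}=a\,k(e,e')$. For weights $p_e\in[0,1]$ and a *price* $\tau\ge0$, write

$$X_p=\sum_ep_ev_ev_e^\top,\qquad t=e^\tau-1,\qquad \Pi_\tau(p)=\log\det(I+X_p)-t\sum_ep_e .$$

The *profit* $\Pi_\tau$ is concave in $p$. An ordinary sieve with threshold $\tau$ accepts $e$ when $v_e^\top(I+X_p)^{-1}v_e\ge t$. We change this rule in two ways: items receive fractional weights, and $1/(1+x)$ is replaced by a different function $g$.

### 3.1 Choosing the test

Let $\varphi(s)=s-1-\log s$, which is decreasing on $(0,1]$. For $R\in[4/3,2]$ define $C(s)=C_R(s)=\sum_{n\ge0}c_ns^n$ by

$$c_0=R-1,\qquad (n+R-1)\,c_n=c_{n-1}+\Big(\frac n2-1\Big)\sum_{i=1}^{n-1}c_ic_{n-i}.\tag{1}$$

All $c_n$ are positive. Comparing coefficients shows that $C$ solves

$$sC'=C\Big(1-\frac1W\Big),\qquad\text{where } W=\frac{R-C}{1-s}.\tag{2}$$

Put $\zeta(s)=s/C(s)$, so that $s\zeta'/\zeta=1/W$.

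**Lemma 1.** *The series converges on $[0,1]$, where $R-1\le C\le R-1/36$. For every $N\ge2$,*

$$C(1)\le\sum_{n\le N}c_n+\frac1N\Big(c_0-\sum_{n=2}^N(n-1)c_n\Big).\tag{3}$$

*The inverse $\sigma$ of $\zeta$ is operator monotone on $[0,\zeta(1)]$.*

The proof is in Appendix A. Given $s_0\in(0,1]$, define for $x\ge0$

$$\theta=R\zeta(s_0),\qquad s(x)=\sigma\Big(\frac{\zeta(s_0)}{1+x}\Big),\qquad g(x)=\frac{s(x)}\theta=\frac{C(s(x))}{R(1+x)},\qquad G(x)=\int_0^xg .$$

By Lemma 1, $0\preceq X\preceq X'$ implies $g(X)\succeq g(X')$, and

$$\frac1{4(1+x)}\le g(x)\le\frac{71}{72(1+x)}.\tag{4}$$

The purpose of (2) is the identity

$$R\,[\log(1+x)-G(x)]=\varphi(s(x))-\varphi(s_0)\ge0 .\tag{5}$$

Indeed, both sides vanish at $x=0$ and have derivative $R-C(s(x))$ with respect to $\log(1+x)$.

Fix a target ratio $\rho\in[1/2,3/4]$. A pair $(R,s_0)$ with $1/\rho\le R\le2$ *fits* the price $\tau$ if

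$$\mu^2\varphi(s_0)+\mu\theta\,(e^\tau-1)+(1-\mu)a\le\frac\tau\rho,\qquad\text{where }\mu=(\rho R)^{-1/2}\le1.\tag{6}$$

We call $\rho$ *feasible for $a$* if every $\tau\in(0,\rho\log(1+a))$ has a fitting pair. The sieve with price $\tau$ uses the function $g$ of such a pair. Sieves with larger prices remain empty.

### 3.2 From weights to a summary

Let $U$ be the set of stored items. For $w\in[0,1]^U$, let $S\sim w$ contain each $e$ independently with probability $w_e$. Define

$$\Lambda(w,\tau)=\tau K+\log\mathbb E_{S\sim w}\,e^{f(S)-\tau|S|},\qquad\Psi(w)=\inf_{\tau\in\mathbb R}\Lambda(w,\tau).$$

The expectation equals $\det\big(I-\operatorname{diag}(w)+e^{-\tau}\operatorname{diag}(w)(I+a\Sigma_U)\big)$, and $\Lambda$ is convex in $\tau$. So $\Psi$ can be evaluated by a one-dimensional search.

**Lemma 2.** *Let $\Psi(w)>-\infty$ and let $1/\eta\ge2$ be an integer. With $O(|U|/\eta)$ evaluations of $\Psi$, one can find $S\subseteq U$ with $|S|=K$ and $f(S)\ge\Psi(w)-2\eta|U|$.*

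The proof is in Appendix B. To connect $\Psi$ with the profit, take weights $p$ and a price $\tau$, and set

$$w_e=\frac{(1+t)p_e}{1+tp_e}.\tag{7}$$

Since $\det(I+X_p)$ is affine in each $p_e$,

$$\Lambda(w,\tau)=\tau K+\log\det(I+X_p)-\sum_e\log(1+tp_e)\ge\tau K+\Pi_\tau(p).$$

Moreover $\partial_\tau\Lambda(w,\tau)=K-\nu(p)$, where

$$\nu(p)=\sum_e\big[p_e+p_e(1-p_e)\,v_e^\top(I+X_p)^{-1}v_e\big]$$

is the mean of $|S|$ when $S\sim p$ is reweighted by $e^{f(S)}$. By convexity in $\tau$,

$$\nu(p)=K\quad\Longrightarrow\quad\Psi(w)\ge\tau K+\Pi_\tau(p).\tag{8}$$

### 3.3 The algorithm and its guarantee

**Algorithm 1: SpectralSieves**, with $0<\varepsilon\le1/8$.

*For each arriving item $e$:*

1. Update the largest singleton value $m$ seen so far. Keep one sieve for each price $\tau=(1+\varepsilon)^j\in[\varepsilon m/K,m]$, $j\in\mathbb Z$. New sieves start empty.
2. In each unfrozen sieve with $\tau<\rho\log(1+a)$, let $\delta=1/\lceil(1+t)/\varepsilon\rceil$. Set $p_e$ to the largest $q\in\{\delta,2\delta,\ldots,1\}$ with
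$$v_e^\top g(X_p+qv_ev_e^\top)\,v_e\ge t,$$
or to $0$ if there is none. Store $e$ if $p_e>0$.
3. Freeze every sieve with $\Pi_\tau(p)\ge\tau K/\varepsilon$.

*At the end of the stream:*

4. If $|U|\le K$, return $U$. If $m\le\varepsilon/K$, return the $K$ longest vectors in $U$.
5. List the weight vectors of the sieves, the zero vector, and the all-ones vector on $U$ (with price $0$). For each listed pair with $\nu(p)>K\ge\nu(p')$, find a point with $\nu=K$ on the segment between them. Convert it by (7), using the price of $p$.
6. Apply Lemma 2 to the resulting $w$ of largest $\Psi$, with $1/\eta=\lceil2K|U|/\varepsilon^2\rceil$.

All steps use only the kernel matrix of the items at hand. We count real arithmetic, eigendecompositions, evaluations of $g$ and one-dimensional root searches as polynomial-time operations.

**Theorem 1.** *If $\rho$ is feasible for $a$, then on every stream:*

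- *SpectralSieves returns a set with $|S|\le K$ and $f(S)\ge(\rho-11\varepsilon)\,OPT$.*
- *It makes one pass and stores $O\big(K\varepsilon^{-3}\log((1+a)K/\varepsilon)\big)$ items. The time per item and the time for the final selection are polynomial in this bound.*

*Proof.* **Memory.** Fix a sieve. We have $\frac d{dq}\operatorname{tr}G(X+qvv^\top)=v^\top g(X+qvv^\top)v$, and $g$ reverses order. Hence accepting $e$ raises $\operatorname{tr}G(X_p)$ by at least

$$p_e\max\{t,\ v_e^\top g(X')v_e\}\tag{9}$$

for every $X'$ that dominates the updated matrix. With (4), this gives $t\sum p_e\le\frac{71}{72}\log\det(I+X_p)$, and so $\Pi_\tau(p)\ge\frac t{71}\sum p_e\ge0$.

Each stored item has weight at least $\delta$. The freezing rule therefore limits the sieve to $1+71\tau K/(\varepsilon t\delta)=O((1+\tau)K/\varepsilon^2)$ items. Summing over the grid and using $m\le\log(1+a)$ gives the memory bound. Step 2 is a binary search, and the time bounds follow.

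**One sieve.** Consider a sieve with a fitting pair that sees the whole stream and never freezes. We claim that

$$\rho\,OPT\le\Pi_\tau(p)+(1+8\varepsilon)\tau K.\tag{10}$$

Let $O$ be optimal, let $O'=\{o\in O:p_o<1\}$, and put $X^+=X_p+\delta\sum_{o\in O'}v_ov_o^\top$. Each $o\in O'$ failed the test at weight $p_o+\delta$, so

$$v_o^\top g(X^+)v_o\le v_o^\top g(X_p+\delta v_ov_o^\top)v_o<t.$$

Write $q_o=v_o^\top(I+X_p)^{-1}v_o$. By (4) and the Sherman–Morrison formula, $\delta q_o/(1+\delta q_o)\le4\delta t\le4\varepsilon\min\{1,\tau\}$. Thus $\log(1+\delta q_o)\le8\varepsilon\tau$, and

$$\log\det(I+X^+)\le\log\det(I+X_p)+8\varepsilon\tau K.$$

Let $E=\sum_{o\in O}(v_o^\top g(X^+)v_o-t)^+$. Only items of weight $1$ contribute to $E$, so (9) yields $\operatorname{tr}G(X^+)\ge t\sum p_e+E$. Let $s_i\le s_0$ be the eigenvalues of $\theta g(X^+)$. Summing (5) over the spectrum gives

$$\sum_i[\varphi(s_i)-\varphi(s_0)]\le R\,[\Pi_\tau(p)-E+8\varepsilon\tau K].\tag{11}$$

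Let $B$ be the compression of $\mu\theta g(X^+)+(1-\mu)I$ to the span of $\{v_o:o\in O\}$, which has dimension at most $K$. Applying $\log x\le x-1$ to the eigenvalues of $B^{1/2}(I+\sum_Ov_ov_o^\top)B^{1/2}$ gives

$$f(O)\le\operatorname{tr}\varphi(B)+\sum_{o\in O}v_o^\top Bv_o .$$

The expansion $\varphi(1-u)=\sum_{n\ge2}u^n/n$ shows that $\varphi(\mu s+1-\mu)\le\mu^2\varphi(s)$. All terms on the left of (11) are non-negative, so Cauchy interlacing gives

$$f(O)\le\mu^2K\varphi(s_0)+\mu^2R\,[\Pi_\tau(p)-E+8\varepsilon\tau K]+\mu\theta(tK+E)+(1-\mu)aK .$$

Here $\mu^2R=1/\rho$, while (6) and $t\ge\tau$ imply $\mu\theta\le1/\rho$. The terms in $E$ can therefore be dropped, and (6) gives (10).

**All sieves.** Assume $OPT>0$. While $m<\tau$, a sieve with price $\tau$ would reject every item, because $g\le1$. So starting it late changes nothing.

Let $\tau_1<\dots<\tau_n$ be the grid prices from the first one that is at least $\varepsilon\,OPT/K$ to the first one above the final $m$. None has been discarded, because $m\le OPT$. Their weight vectors $p^j$ satisfy $p^n=0$ and

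$$\tau_jK+\Pi_{\tau_j}(p^j)\ge(\rho-8\varepsilon)\,OPT .$$

For a frozen sieve this holds because its profit is at least $OPT$. For $\tau_j\ge\rho\log(1+a)$ it holds because $OPT\le K\log(1+a)$. Otherwise it follows from (10).

Add $\tau_0=0$ and $p^0=\mathbf 1_U$. On the segment from $p^j$ to $p^{j+1}$,

$$\tau_jK+\Pi_{\tau_j}(p)\ge(\rho-10\varepsilon)\,OPT .$$

By concavity it suffices to check the endpoints. For $j\ge1$, lowering the price from $\tau_{j+1}$ to $\tau_j$ loses at most a factor $1+\varepsilon$. For $j=0$, both endpoints have profit at least $\Pi_{\tau_1}(p^1)$, and $\tau_1K\le2\varepsilon\,OPT$.

If $|U|\le K$ we are done, since $f(U)=\Pi_0(p^0)$. Otherwise $\nu(p^0)>K>\nu(p^n)$, so Step 5 considers one of these segments. By (8), it finds $w$ with $\Psi(w)\ge(\rho-10\varepsilon)OPT$. If $m>\varepsilon/K$, Step 6 loses at most $\varepsilon^2/K\le\varepsilon\,OPT$.

Finally let $m\le\varepsilon/K$. The $K$ longest vectors have total squared length $x\le2\varepsilon$ and value at least $\log(1+x)\ge(1-\varepsilon)x$. Every $K$-subset of $U$ has value at most $x$, so Lemma 2 with $\eta\to0$ gives $x\ge\Psi(w)$. ∎

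## 4 Worst-Case Evaluation

We evaluate the guarantee by asking whether any algorithm can do better. We first build a family of hard streams, and then choose the member that matches Section 3. The algorithms in this section may be randomized, may compute without limit, and may remember arbitrary information about discarded items.

### 4.1 Hard streams

For continuous $z:[0,1]\to(0,1]$ and $y:[0,1]\to(0,\infty)$, put

$$\bar z(r)=\frac1r\int_0^rz,\qquad A=\int_0^1\varphi(z),\qquad T=\int_0^1y\bar z,\qquad Y=\int_0^1\log(1+y).$$

**Theorem 2.** *Let $\varepsilon>0$, and suppose that either*

- *$\lambda=(A+\log(1+T))/Y$ and $a$ is sufficiently large, or*
- *$\lambda=(A+T)/Y$ and $a>0$ is arbitrary.*

*Then there is $c>0$ such that, for all large $K$, every algorithm with memory $e^{cK}$ has $\mathbb Ef(S)\le(\lambda+\varepsilon)\,OPT$ on some stream with the RBF kernel.*

*Proof.* We first work with $f_{\rm lin}(S)=\log\det(I+\sum_{x\in S}xx^\top)$.

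**Construction.** Fix powers of two $L\le b$ and an integer $J$. Let $D=\lfloor K/(Jb)\rfloor$ and $N=\lceil e^{2cK}\rceil$. For $1\le\ell\le L$ put $y_\ell=y(\ell/L)$, $z_\ell=z(\ell/L)$ and $\bar z_\ell=(z_1+\dots+z_\ell)/\ell$. Let $H$ be a $b\times L$ matrix with orthonormal columns and entries $\pm b^{-1/2}$, taken from a Hadamard matrix.

Take mutually orthogonal spaces $\mathcal E_1,\dots,\mathcal E_{J+L-1}$ with $\dim\mathcal E_i=\min\{i,L\}D$. Each has a *live* subspace, initially the whole space. The stream has $J$ phases of $D$ rounds. A round in phase $j$ proceeds as follows.

1. Draw $N$ independent groups. A group consists of independent centered Gaussian vectors $\xi_1,\dots,\xi_L$. The *level-$\ell$* vector $\xi_\ell$ is isotropic in the live subspace of $\mathcal E_{j+\ell-1}$, with variance $y_\ell/(\ell D)$ per coordinate.
2. For each group, present the $b$ items $x_i=\sum_\ell H_{i\ell}\xi_\ell$.
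3. Declare a uniformly random group *special*. Remove the direction of each of its vectors $\xi_\ell$ from the corresponding live subspace.

A level-$\ell$ vector is always drawn in a dimension lying in $((\ell-1)D,\ell D]$. For small $c$, chi-square tail bounds show that with probability $1-o(1)$ all these vectors satisfy

$$y_\ell(1-2/\ell)\le\|\xi_\ell\|^2\le2y_\ell.\tag{12}$$

**Special items are valuable but get discarded.** There are $JDb\le K$ special items. In each group $\sum_ix_ix_i^\top=\sum_\ell\xi_\ell\xi_\ell^\top$, and all special vectors $\xi$ are mutually orthogonal. By (12), the special items have value at least

$$JD\sum_\ell\log\big(1+y_\ell(1-2/\ell)^+\big).\tag{13}$$

The special group is chosen after its round has been presented. So the algorithm retains an item of some special group with probability at most $Ke^{cK}/N=o(1)$.

**The other items.** Condition on the positions and vectors of the special groups. The remaining vectors are independent Gaussians. In each $\mathcal E_i$, choose an orthonormal basis in which every live subspace is spanned by an initial segment. Cut this basis into blocks of $D$ coordinates.

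Let $P$ be a set of non-special vectors $\xi$. By Cauchy–Binet and independence of the coordinates, $\mathbb E\det\operatorname{Gram}(P)$ is a sum over injective assignments of a coordinate to each $\xi\in P$. Each assignment contributes the product of the corresponding variances. A level-$\ell$ vector can use only the first $\ell$ blocks of its space. The number of ways to place $n$ vectors in the $j$-th block of a space is at most

$$(Dz_j)^n\prod_{i=1}^D\max\Big\{1,\frac i{Dz_j}\Big\}\le(Dz_j)^n\,\frac{e^{D\varphi(z_j)}}{z_j},$$

because $\int_{z_j}^1\log(u/z_j)\,du=\varphi(z_j)$. Summing over assignments of vectors to blocks gives

$$\mathbb E\det\operatorname{Gram}(P)\le Z\prod_{\xi\in P}y_{\ell(\xi)}\bar z_{\ell(\xi)},\qquad\log Z=(J+L)\sum_j\big[D\varphi(z_j)-\log z_j\big].\tag{14}$$

Now fix a set $S$ of at most $K$ non-special items. Write $\sum_{x\in S}xx^\top=\Xi Q\Xi^\top$, where the columns of $\Xi$ are the vectors $\xi$ of the groups that meet $S$. The matrix $Q\succeq0$ is block diagonal. A group that contributes $i$ items gives a block of rank at most $i$ with diagonal entries $i/b$. We have

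$$e^{f_{\rm lin}(S)}=\sum_{|P|=|P'|}\det Q_{P,P'}\,\det(\Xi^\top\Xi)_{P',P}.$$

Terms with $P\ne P'$ have mean zero, as one sees by negating a vector in $P\setminus P'$. Let $\Delta=\operatorname{diag}(y_{\ell(\xi)}\bar z_{\ell(\xi)})$ and $T_L=\frac1L\sum_\ell y_\ell\bar z_\ell$. By (14) and the AM–GM inequality in each block,

$$\mathbb E\,e^{f_{\rm lin}(S)}\le Z\det(I+Q\Delta)\le Z\,(1+LT_L/b)^K .$$

Jensen's inequality turns this into a bound on $\mathbb Ef_{\rm lin}(S)$.

The gradient of $V\mapsto\log\det(I+V^\top V)$ has singular values at most $1$. This map is therefore $\sqrt K$-Lipschitz in Frobenius norm on matrices with at most $K$ columns. All variances are $O(1/K)$ and $\|H\|=1$, so $f_{\rm lin}(S)$ is an $O(1)$-Lipschitz function of standard Gaussians. By Gaussian concentration, it exceeds its mean by $\gamma JDL$ with probability $e^{-\Omega(K^2)}$, for any fixed $\gamma>0$.

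There are at most $(KN+1)^K$ sets $S$. For small $c$, with probability $1-o(1)$, all of them satisfy

$$\frac{f_{\rm lin}(S)}{JDL}\le\Big(1+\frac LJ\Big)\frac1L\sum_\ell\varphi(z_\ell)+\frac bL\log\Big(1+\frac{LT_L}b\Big)+\gamma+o(1).\tag{15}$$

**Passing to the RBF kernel.** By (12), every item has $\|x\|^2\le\beta/b$, where $\beta=2\sum_\ell y_\ell$. Take $k(x,x')=e^{-\|x-x'\|^2/(2a)}$. Any other bandwidth is obtained by rescaling the points. With $d_x=e^{-\|x\|^2/(2a)}$,

$$a\,k(x,x')=a\,d_xd_{x'}+d_xd_{x'}\,x^\top x'+k_2(x,x'),$$

where $k_2$ is positive semidefinite and $k_2(x,x)\le\|x\|^4/(2a)$. The function $X\mapsto\log\det(I+X)$ is monotone, concave and subadditive on positive semidefinite matrices. Hence, for $|S|\le K$,

$$e^{-\beta/(ab)}f_{\rm lin}(S)\le f(S)\le f_{\rm lin}(S)+\log(1+aK)+\frac{K\beta^2}{2ab^2}.$$

After division by $JDL$, the additive error tends to $\beta^2/(2abL)$. Both errors are thus negligible once $ab$ is large.

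**Choice of constants.** Take $L$ large, so that (13) divided by $JDL$ is close to $Y$ and the Riemann sums in (15) are close to $A$ and $T$. In the first case of the theorem take $b=L$ and $a$ large. In the second take $b$ large and use $\log(1+u)\le u$. Then take $J$ large, $\gamma$ small and $c$ small.

With probability $1-o(1)$, the algorithm's ratio is now at most $\lambda+\varepsilon/2$. The ratio never exceeds $1$, so averaging yields a fixed stream as claimed. ∎

### 4.2 The optimal ratios

For $s\in(0,1]$ define

$$h_R(s)=\varphi(s)+R-C_R(s),\qquad\Gamma_R(s)=R\log\Big(1+\frac{C_R(s)(R-C_R(s))}{Rs}\Big)-h_R(s).$$

With $R$ ranging over $[4/3,2]$, let

$$\frac1{\rho_\infty}=\inf\{R:\Gamma_R\ge0\text{ on }(0,1]\},\qquad\frac1{\rho_0}=\inf\{R:C_R(1)>1\}.$$

**Theorem 3.** *The optimal ratio satisfies:*

- *$\lim_{a\to\infty}\rho(a)=\rho_\infty$, and $0.61<\rho_\infty<0.62$.*
- *$\lim_{a\to0}\rho(a)=\rho_0$, and $0.68<\rho_0<0.69$.*
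- *$\rho(a)\ge0.65$ for $a\le1$.*

*SpectralSieves attains the lower bounds up to any $\varepsilon>0$. The upper bounds hold for the RBF kernel and memory $e^{o(K)}$.*

*Proof.* **The matching stream.** Fix $R$ and $s_0$. The map

$$r(s)=\exp\Big(-\int_s^{s_0}\frac{C(u)}{R-C(u)}\,\frac{du}u\Big)$$

is an increasing bijection from $(0,s_0]$ to $(0,1]$, with $r=\Theta(s^{R-1})$. Regard $s$ as a function of $r$, and choose

$$z=\zeta(s)/\zeta(s_0),\qquad y=1/s-1.$$

From the definition of $r$ and from (2),

$$d(rs)=R\zeta\,dr,\qquad d\big(r(R-C)\big)=(1-s)\,dr.$$

The first identity gives $\bar z=s/\theta$. The second then gives

$$T=\frac{R-C(s_0)}\theta=\frac{C(s_0)(R-C(s_0))}{Rs_0}.$$

Integration by parts gives

$$Y=-\log s_0-1+R\int_0^1\frac{dr}C,\qquad A=\int_0^1\frac{1-s}C\,dr-1+\frac{C(s_0)}R.$$

Since $R\int_0^1\zeta\,dr=s_0$, we obtain

$$Y-RA=h_R(s_0),\qquad R\,[A+\log(1+T)]-Y=\Gamma_R(s_0).\tag{16}$$

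To apply Theorem 2, clip $y$ to $[\eta,\eta^{-1/2}]$ and replace $z$ by $\max\{z,\eta\}$. Then $A$ does not increase, $T$ increases by at most $\eta+\sqrt\eta$, and $Y$ converges to its original value as $\eta\to0$.

**Large $a$.** If $\Gamma_R(s_0)<0$ for some $s_0$, then (16) and Theorem 2 give $\lim_{a\to\infty}\rho(a)<1/R$.

Suppose instead that $\Gamma_R\ge0$. We show that $1/R$ is feasible for every $a$. With $\mu=1$, condition (6) reads

$$\varphi(s_0)+\theta(e^\tau-1)\le R\tau.$$

When $R\tau=h_R(s_0)$, this is exactly the inequality $\Gamma_R(s_0)\ge0$. Since $h_R$ is continuous and tends to infinity at $0$, this covers all $\tau\ge h_R(1)/R$. Smaller prices are covered by $s_0=1$, because $(e^\tau-1)/\tau$ is increasing. By Theorem 1,

$$\lim_{a\to\infty}\rho(a)\ge1/R\iff\Gamma_R\ge0\text{ on }(0,1].$$

**Small $a$.** If $C_R(1)>1$, then $(R,1)$ fits all sufficiently small prices for the target $1/R$. Hence $\rho(a)\ge1/R$ for small $a$. If $C_R(1)\le1$, take $s_0=1$. Then $RT\le h_R(1)$, so (16) gives $R(A+T)\le Y$. By Theorem 2, $\rho(a)\le1/R$ for every $a$.

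These two dichotomies identify the limits, provided that the limits lie in $(1/2,3/4)$. The following estimates establish this and the remaining claims.

**Numerical bounds.** For a fixed pair, the left side of (6) has the form $\alpha+\beta(e^\tau-1)$. By convexity, it suffices to check (6) at the ends of a price interval. Partial sums of (1) bound $C$ from below, and so bound $\beta$ from above.

**Table 2.** Fitting pairs. The first group uses $c_0,\dots,c_3$ and holds for every $a$. The second uses $c_0,\dots,c_8$ and holds for $a\le1$.

| $\rho$ | $R$ | $s_0$ | $C(s_0)\ge$ | $\alpha\le$ | $\beta\le$ | Prices covered |
|---|---|---|---|---|---|---|
| $1/1.635$ | 1.635 | 1 | 1.227 | 0 | 1.333 | $(0,\,0.39]$ |
| | 1.635 | 0.6 | 0.933 | 0.111 | 1.052 | $[0.39,\,0.6]$ |
| | 1.635 | 0.4 | 0.817 | 0.317 | 0.801 | $[0.6,\,0.83]$ |
| | 1.635 | 0.25 | 0.742 | 0.637 | 0.551 | $[0.83,\,1.3]$ |
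| | 1.635 | 0.1 | 0.675 | 1.403 | 0.243 | $[1.3,\,1.5]$ |
| $0.65$ | $20/13$ | 1 | 1.130 | 0 | 1.362 | $(0,\,0.23]$ |
| | 1.7 | 1 | 1.385 | 0.049 | 1.168 | $[0.23,\,0.33]$ |
| | 2 | 1 | 1.800 | 0.123 | 0.975 | $[0.33,\,0.46]$ |

For $R=1.635$ and $\tau\ge1.5$, take $s_0=(R-1)e^{-\tau}/R$. Then $\theta\le e^{-\tau}$, and the left side of (6) is at most $\tau+\log\frac R{R-1}\le R\tau$. So $1/1.635>0.61$ is feasible for every $a$. Since $0.65\log2<0.46$, the second group shows that $0.65$ is feasible for $a\le1$.

For $R=1.613$, positivity of the coefficients and $C(1)\le R$ give

$$C(0.4)\le\sum_{n\le4}c_n\,0.4^n+0.4^5\Big(R-\sum_{n\le4}c_n\Big)<0.797 .$$

Using $C(R-C)\le R^2/4$, we get $\Gamma_R(0.4)<1.125-1.132<0$. The limit for large $a$ is thus below $1/1.613<0.62$.

For $R=1.47$ we have $c_0+\dots+c_5>1.001$. For $R=1.45$, inequality (3) with $N=5$ gives $C(1)<0.992$. The limit for small $a$ therefore lies in $[1/1.47,\,1/1.45]\subset(0.68,0.69)$. ∎

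## 5 Conclusion

The log-determinant escapes the $1/2$ barrier without any assumption on the stream. The best one-pass ratio valid for all scales is exactly $\rho_\infty$, and no scale allows more than $\rho_0$. For the objective on which ThreeSieves was evaluated, a ratio above $1-1/e$ holds deterministically under arbitrary drift.

We have not determined $\rho(a)$ at intermediate scales, and for $a=1$ our bounds leave the interval $[0.65,0.69)$. SpectralSieves also needs more memory and more work per item than ThreeSieves. We do not know whether its ratios can be reached with $O(K)$ items and a constant number of function queries per item.

## Appendix

### A. Proof of Lemma 1

**The real solution.** By (1), the series $C-c_0$ is majorized by the analytic solution of $u=s+su+u^2$ with $u(0)=0$. It therefore converges near $0$. Differentiating $W$ and using (2) gives

$$sW'=-1+\frac{W-R+R/W}{1-s}.\tag{17}$$

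Near $0$ we have $W=1+(1-c_1)s+O(s^2)$, with $c_1=(R-1)/R<1$. Also $W'>0$ whenever $W=1$ and $0<s<1$. So $W>1$ as long as the solution exists in $(0,1)$.

It follows that $C$ increases and stays below $R-(1-s)$, so it continues analytically along $[0,1)$. By Pringsheim's theorem, a series with non-negative coefficients and finite radius of convergence is singular at the positive point of its circle of convergence. Our series thus converges on $[0,1)$, and also at $1$ because $C$ is bounded.

Since $W-R+R/W\ge2\sqrt R-R>0$, equation (17) forces $W\to\infty$ as $s\to1$. Then (2) gives $\sum nc_n=\sum c_n$, that is,

$$c_0=\sum_{n\ge2}(n-1)c_n .$$

This implies (3). From (1) we have $c_0\le1$, $c_1\le1/2$, $c_2\le1/6$ and $c_3\le1/12$. With $N=3$,

$$C(1)\le c_0+c_1+\frac{c_0+2c_2+c_3}3\le R-\frac1{36}.$$

Finally, $\zeta$ is strictly increasing because $s\zeta'/\zeta=1/W>0$.

**Operator monotonicity.** By Löwner's theorem, a real function on an open interval is operator monotone if it continues analytically to a map from the upper half-plane into itself (Bhatia, 1997, Chapter V). Regard $W=(R-\sigma/z)/(1-\sigma)$ as a function of a complex variable $z$. Equations (2) and (17) become

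$$z\sigma'=\sigma W,\qquad zW'=-W+\frac{W^2-RW+R}{1-\sigma}.\tag{18}$$

Near $0$ we have $\sigma=c_0z+O(z^2)$ and $W=1+(1-c_1)c_0z+O(z^2)$.

Continue $\sigma$ along a ray $z=re^{i\omega}$ with $0<\omega<\pi$. Along it, $d\arg\sigma/d\log r=\operatorname{Im}W$. So for small $r$,

$$\operatorname{Im}W>0\qquad\text{and}\qquad\omega<\arg\sigma<\pi.\tag{19}$$

While (19) holds, $|1-\sigma|\ge\sin(\min\{\omega,\pi/2\})\max\{1,|\sigma|\}$. Hence $W$ and $\log\sigma$ stay bounded on compact ranges of $r>0$, and the solution meets no singularity.

Suppose that (19) fails for the first time at some $r$. Up to that point $\arg\sigma$ has been increasing, so there are two cases.

- If $\arg\sigma=\pi$, then $\sigma<0$ and $\operatorname{Im}W=-\operatorname{Im}(\sigma/z)/(1-\sigma)<0$. This contradicts continuity.
- Otherwise $\operatorname{Im}\sigma>0$ and $W$ is real. Since $0<R<4$, we have $W^2-RW+R>0$. By (18), $\operatorname{Im}W$ has positive derivative there, so it cannot have reached $0$ from above.

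Thus (19) holds along every ray. Continuation along rays from $0$ defines a holomorphic function on a star-shaped domain that contains the upper half-plane and the interval $(0,\zeta(1))$. Löwner's theorem applies, and continuity covers the endpoints. ∎

### B. Proof of Lemma 2

Let $U_1=\{e:w_e=1\}$ and $U_+=\{e:w_e>0\}$. Since $\Psi(w)$ is finite, $|U_1|\le K\le|U_+|$. If $|U_1|=K$, letting $\tau\to\infty$ shows that $f(U_1)\ge\Psi(w)$, and we return $U_1$. If $|U_+|=K$, letting $\tau\to-\infty$ gives the same for $U_+$.

Otherwise there are two fractional coordinates $i$ and $j$. Fix all other coordinates. We claim that the supremum of $\Psi$ over the square $(w_i,w_j)\in[0,1]^2$ equals its supremum over the boundary.

In the open square, $\Lambda$ has positive second derivative in $\tau$ and tends to infinity as $|\tau|\to\infty$. So $\Psi$ is smooth there. Reweight $S\sim w$ by $e^{f(S)-\tau|S|}$, and let $\chi_e$ be the indicator of $e\in S$. After taking the Schur complement of the $U_1$-block of $I+a\Sigma_U$, the probability of each set of fractional items is proportional to a principal minor of a positive definite matrix. Such a distribution is determinantal, with a symmetric marginal kernel $0\preceq\mathcal K\preceq I$ (Kulesza and Taskar, 2012). Consequently

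$$\operatorname{Cov}(\chi_i,\chi_j)=-\mathcal K_{ij}^2\le0,\qquad\operatorname{Cov}(\chi_i,|S|)=(\mathcal K-\mathcal K^2)_{ii}\ge0,$$

and likewise with $i$ and $j$ exchanged. Writing subscripts for partial derivatives, we get

$$\Lambda_{ii}=-\Lambda_i^2,\qquad\Lambda_{ij}=\frac{\operatorname{Cov}(\chi_i,\chi_j)}{w_i(1-w_i)w_j(1-w_j)}\le0,\qquad\Lambda_{i\tau}=-\frac{\operatorname{Cov}(\chi_i,|S|)}{w_i(1-w_i)}\le0 .$$

At the minimizing $\tau$, we can therefore choose a unit vector $d$ with $d_id_j\le0$ and $d_i\Lambda_{i\tau}+d_j\Lambda_{j\tau}=0$. In this direction the minimizer does not move to first order, so

$$\partial_d^2\Psi=\partial_d^2\Lambda\ge-d_i^2\Lambda_i^2-d_j^2\Lambda_j^2 .$$

For $0<\gamma<1/2$, the function $\Psi+\gamma(w_i^2+w_j^2)$ is upper semicontinuous and attains its maximum on the square. At an interior maximum we would have $\Lambda_i=-2\gamma w_i$ and $\Lambda_j=-2\gamma w_j$. The second derivative along $d$ would then be at least $2\gamma-4\gamma^2>0$, which is impossible. Letting $\gamma\to0$ proves the claim.

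It remains to search the boundary. For each $u\in[0,1]$, the interval $[(1-\eta)u,\,(1-\eta)u+\eta]$ contains a multiple $u'$ of $\eta$. It satisfies $u'\ge(1-\eta)u$ and $1-u'\ge(1-\eta)(1-u)$. Replacing a coordinate $u$ by $u'$ thus lowers $\Psi$ by at most $-\log(1-\eta)\le2\eta$.

Trying all multiples of $\eta$ on the four edges therefore makes one more coordinate integral at a loss of at most $2\eta$. After at most $|U|$ such steps we reach one of the two terminal cases. ∎
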